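\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{pifont}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\tickYes}{\checkmark}
\newcommand{\tickNo}{\ding{55}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\HS}{\mathrm{HS}}
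\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\huge The band depth of the mean of a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic test of a functional depth is whether the mean of a Gaussian process is its deepest curve. The band depth, with bands formed by up to $J\geq 3$ curves, is stated in the literature to pass this test. We show that it does not. For a random intercept plus stationary noise, all curves of nearly maximal depth may lie any prescribed number of standard deviations from the mean over almost the whole domain. We then determine how severe the failure can be. For every Gaussian process the depth of the mean is at least a fixed power of the maximal depth, with an exponent that depends on $J$ alone, and the best such exponent is $2^{J+o(J)}$. As a by-product, we obtain a recentred band depth that does pass the test.
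\end{abstract}

\section{Introduction}\label{In}

This work concerns statistical depth for functional data and the geometry of Gaussian measures. A depth orders curves from the centre of a distribution outwards, and its maximiser serves as a functional median. One of the most widely used constructions is the band depth $D_J$ of \citet{LPR09}, which scores a curve by the probability that it lies entirely between the lower and upper envelopes of at most $J$ independent draws.

Symmetry has many meanings in a function space. \citet{NRB16} therefore proposed to test a depth on stationary Gaussian processes, where the centre is beyond dispute. This is their Property P-2G, maximality at the Gaussian process mean, and their Theorem 4.2 states that $D_J$ has it for $J\geq3$. The proof takes it as evident that no curve is more likely to be enveloped than the mean. We ask the quantitative question behind that step: \emph{how deep is the mean of a Gaussian process, compared with the deepest curve?}

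The answer has two parts. First, for every $J\geq3$ the mean need not be deepest, nor anywhere near it (Theorem \ref{thmFail}). The counterexample is a standard model for longitudinal data, a random intercept plus stationary noise. Second, a weaker form of maximality holds universally. With $D_J$ normalised to take values in $[0,1]$, there is a smallest exponent $\kappa_J$ such that
\[
D_J(0,P)\geq D_J(x,P)^{\kappa_J}
\]
for all curves $x$ and all centred Gaussian laws $P$, whatever their covariance. We prove that $\kappa_J=2^{J+o(J)}$ (Theorem \ref{thmExponent}). Thus using more curves per band makes the worst case exponentially worse.

Section \ref{Sback} reviews earlier work, explains the phenomenon informally and fixes notation. The results are stated and discussed in Section \ref{Sresults}. Section \ref{Scompare} compares the band depth with related constructions, including a recentred version that satisfies P-2G. The proofs are collected in Section \ref{Sproofs}.

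\section{Background and notation}\label{Sback}

\subsection{Historical development and a heuristic explanation}\label{Shist}

\citet{Liu90} proved that the simplicial depth of an absolutely continuous, angularly symmetric law on $\RR^d$ is maximal at the centre. \citet{ZS00} made maximality at the centre a defining property of depth, and noted that atoms can spoil it for the simplicial depth. The band depth replaces the simplex spanned by a sample with the smallest coordinate box that contains it. Part 2 of Theorem 1 in \citet{LPR09} asserts the analogue of Liu's result for symmetric laws on $\RR^d$ with a density that is positive near the centre. That assertion is used by \citet{CC14b}, and the corresponding statement for Gaussian processes is the one in \citet{NRB16}. Our examples contradict both statements when $J\geq3$.

Criticism of the band depth and the half region depth has concentrated on other matters, notably degeneracy. These depths can vanish almost everywhere, or identically, for familiar processes \citep{CC14a,CC14b,KZ15}. \citet{GN17} re-examine the properties of \citet{NRB16} and propose adaptations of them. We know of no earlier Gaussian example in which the mean is strictly less deep than another curve, and of no earlier power inequality between the two depths.

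The mechanism is easy to describe. Suppose that $J$ curves consist of intercepts $z=(z_1,\ldots,z_J)$ plus rapidly varying independent noise. Along the domain, the vector of the $J$ noise values sweeps out approximately a Euclidean ball, say of radius one. The noise can therefore push all the curves below a level $t$ at some point unless $\sum_i\max(z_i-t,0)^2\geq1$, and similarly above. So enveloping the level zero requires $\sum_iz_i^2\geq2$. This bound is attained however the intercepts are divided between the two sides. If one is placed above and $J-1$ below, their average is not zero when $J\geq3$. Translating this lopsided configuration until its average vanishes reduces $\sum_iz_i^2$, and so makes it more probable. The translated configuration envelops a non-zero level.

\subsection{The Gaussian framework}\label{Sframe}

Let $\mathcal{C}$ be the space of continuous functions on $\mathcal{V}=[0,1]$, let $\lambda$ be Lebesgue measure, and let $\mathcal{G}$ be the set of centred Gaussian laws on $\mathcal{C}$. A real number also denotes the corresponding constant curve. Given $P\in\mathcal{G}$, let $X,X_1,X_2,\ldots$ be independent with law $P$, and put
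\[
B_j(x,P):=\PP\Bigl(\min_{i\leq j}X_i(v)\leq x(v)\leq\max_{i\leq j}X_i(v)\ \ \forall v\in\mathcal{V}\Bigr),\qquad
D_J(x,P):=\frac{1}{J-1}\sum_{j=2}^JB_j(x,P).
\]
This is the usual band depth divided by $J-1$. The same definitions apply when $\mathcal{V}$ is replaced by a finite or countable set, and we omit $P$ when it is clear. Since $B_j$ increases with $j$,
\begin{equation}\label{eqBD}
B_J/(J-1)\leq D_J\leq B_J .
\end{equation}
The property under study is the following.

\begin{enumerate}
\item[P-2G.] For every stationary $P\in\mathcal{G}$, the function $D(\cdot,P)$ is non-constant and attains its supremum at $0$.
\end{enumerate}

We write $\bX(v)=(X_1(v),\ldots,X_J(v))$, and use bold type in the same way for $J$ independent copies of other variables. The Euclidean norm is $|\cdot|$, the Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$, and $\one=(1,\ldots,1)$. The coordinatewise positive and negative parts of $z\in\RR^J$ are $z^+$ and $z^-$. The maps $z\mapsto|z^\pm|$ are $1$-Lipschitz, and $|z|^2=|z^+|^2+|z^-|^2$.

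The Cameron--Martin space $H_P\subset\mathcal{C}$ consists of the functions $h(v)=\EE[X(v)\zeta]$, with $\zeta$ in the $L^2$-closed span of the variables $X(v)$. It is a Hilbert space with norm $\|h\|_P=(\EE\zeta^2)^{1/2}$, on which evaluations are continuous. For $\bh=(h_1,\ldots,h_J)\in H_P^J$ we put $\|\bh\|_P^2=\sum_i\|h_i\|_P^2$, whereas $|\bh|$ is the function $v\mapsto|\bh(v)|$.

Besides Slepian's lemma and the Borell--TIS inequality \citep[Chapter 2]{AT07}, we use four standard facts; see \citet{Bog98} for the first two.

\begin{itemize}
\item[(i)] Gaussian laws are log-concave: $P(\mathcal{K})\geq P(\mathcal{K}_0)^{1-\alpha}P(\mathcal{K}_1)^{\alpha}$ for $\alpha\in(0,1)$ and closed convex sets with $\mathcal{K}\supset(1-\alpha)\mathcal{K}_0+\alpha\mathcal{K}_1$. In particular, if $P$ is centred and $\mathcal{K}$ is closed, convex and symmetric, then $t\mapsto P(\mathcal{K}+tx)$ is non-increasing on $[0,\infty)$ \citep{And55}.
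\item[(ii)] If $\mathcal{K}$ is a symmetric Borel set and $h\in H_P$, then $P(\mathcal{K}+h)\geq e^{-\|h\|_P^2/2}P(\mathcal{K})$.
\item[(iii)] Let $Z$ be standard Gaussian in a Euclidean space. As $s\to0$, $2s^2\log\PP(|sZ|\geq r)\to-r^2$ for $r\geq 0$, and $\liminf 2s^2\log\PP(sZ\in U)\geq-\inf_{z\in U}|z|^2$ for every open set $U$.
\item[(iv)] Relative entropy satisfies $\int f\,dQ\leq\KL(Q\,\|\,Q_0)+\log\int e^f dQ_0$. Consequently, $Q(O)=0$ implies $\KL(Q\,\|\,Q_0)\geq-\log(1-Q_0(O))\geq Q_0(O)$. If $Q_0$ is standard Gaussian on $\RR^J$, the choice $f(z)=|z|^2/4$ gives
\begin{equation}\label{eqMoment}
\int|z|^2\,Q(dz)\leq4\,\KL(Q\,\|\,Q_0)+2J\log2 .
\end{equation}
\end{itemize}

\section{The depth of the mean}\label{Sresults}

Let $Y$ be any centred stationary Gaussian process on $\RR$ with continuous paths, unit variance and covariance tending to zero at infinity. Let $\xi$ be an independent standard normal variable. For $s>0$ and $T>1$, denote by $P_{s,T}$ the law of the stationary process
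\begin{equation}\label{eqModel}
X(v)=s\,\xi+\frac{Y(Tv)}{\sqrt{2\log T}},\qquad v\in\mathcal{V},
\end{equation}
and by $\sigma$ its standard deviation. Put
\[
c_J:=\frac{\sqrt{J-1}-1}{J},\qquad\beta_J:=\frac{2J}{J+2\sqrt{J-1}},
\]
so that $c_J>0$ and $\beta_J>1$ when $J\geq3$.

\begin{theorem}\label{thmFail}\emph{[Failure of maximality at the mean].}
Let $J\geq3$, $K>0$, $\epsilon\in(0,1)$ and $\beta\in[1,\beta_J)$. For all sufficiently small $s$, and all $T$ sufficiently large depending on $s$, we have $D_J(c_J,P_{s,T})>0$ and
\[
D_J(x,P_{s,T})\leq\epsilon\,D_J(c_J,P_{s,T})^{\beta}
\]
for every $x\in\mathcal{C}$ such that
\begin{equation}\label{eqNear}
\lambda\{v:|x(v)|\leq K\sigma\}\geq\epsilon .
\end{equation}
In particular this holds for $x=0$, and $D_J$ does not satisfy P-2G.
\end{theorem}

No inequality $D_J(0,P)\geq c\,D_J(x,P)$ with a universal $c>0$ is therefore possible. This leads to the following measure of the failure.

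\begin{definition}\label{defKappa}
For $J\geq2$, the \emph{maximality exponent} $\kappa_J$ is the infimum of all $\kappa\geq1$ such that $D_J(0,P)\geq D_J(x,P)^{\kappa}$ for every $P\in\mathcal{G}$ and every $x\in\mathcal{C}$.
\end{definition}

The infimum is attained if it is finite, and $\kappa_J=1$ means that the mean is always deepest.

\begin{theorem}\label{thmExponent}\emph{[Growth of the maximality exponent].}
For every $J\geq2$,
\[
\max\Bigl\{\frac J2,\ 2^{J-2}e^{-4J^{2/3}}\Bigr\}\ \leq\ \kappa_J\ \leq\ 3J^52^J .
\]
In particular, $\kappa_J$ is finite and $\kappa_J^{1/J}\to2$.
\end{theorem}

The upper bound comes from comparing both depths with a single functional of $P$. For continuous $w\geq0$, let $\psi(w):=-\log\PP(|X(v)|\leq w(v)\ \forall v\in\mathcal{V})$, and define
\[
\Lambda_J(P):=\inf\Bigl\{\|\bh\|_P^2+\psi(|\bh|):\ \bh\in H_P^J,\ h_1+\cdots+h_J=0\Bigr\}\in[0,\infty].
\]

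\begin{theorem}\label{thmLambda}\emph{[Two-sided estimate].}
For every $J\geq2$ and $P\in\mathcal{G}$,
\[
\exp\Bigl\{-\frac{J^2}{2}\Lambda_J(P)\Bigr\}\leq B_J(0,P)\leq\sup_{x\in\mathcal{C}}B_J(x,P)\leq\exp\Bigl\{-\frac{\Lambda_J(P)}{5J^32^J}\Bigr\}.
\]
\end{theorem}

\subsection{Discussion of the results}

\subsubsection{Discussion of Theorem \ref{thmFail}.}
The failure is not caused by atoms, by vanishing variance or by non-differentiable paths. One may take for $Y$ the Ornstein--Uhlenbeck process, or the process with covariance $e^{-t^2}$, whose paths are analytic. Since $D_J(-x,P)=D_J(x,P)$, the levels $c_J$ and $-c_J$ are both far deeper than their midpoint. Hence the depth does not decrease along rays from the centre, and there cannot be a unique deepest curve.

\subsubsection{Discussion of Theorem \ref{thmExponent}.}
A band containing $x$ and $-x$ contains $0$, so symmetry alone gives $B_J(0)\geq2B_J(x)-1$ and $B_{2J}(0)\geq B_J(x)^2$. The first inequality is empty for depths below one half, and the second doubles the number of curves. The difficulty is to keep $J$ fixed. The enveloping event is not convex, and widening a band by a dilation has a cost that grows with the dimension.

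The base $2$ arises because a band misses the median at a given point with probability $2^{1-J}$. The process that gives the lower bound has two parts, which share a Gaussian factor. On the first part, a certain curve can be enveloped with a moderate value of the factor, whereas the mean requires a value larger by order $\sqrt J$. The second part consists of many conditionally independent blocks. Each of them breaks the envelope with probability $2^{-J+o(J)}$ at the moderate value, and with probability at least $3/4$ at the large one.

This process is not stationary. If Definition \ref{defKappa} is restricted to stationary laws, we know only that the exponent lies between $\beta_J$ and $3J^52^J$. We also do not determine the exact value of $\kappa_J$ for any $J\geq3$.

\subsubsection{Discussion of Theorem \ref{thmLambda}.}
The functional $\Lambda_J$ measures the cost of the simplest way to form a band around the mean: pull the curves apart along deterministic functions, and keep their fluctuations smaller than the resulting gap. It resembles the functionals that govern the Gaussian measure of shifted balls \citep{KLL94}. The theorem says that no way of enveloping any curve is cheaper by more than a factor depending on $J$.

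To find the deterministic functions, we condition on the enveloping event and reveal the $J$ curves at adaptively chosen points, until no further point is informative about that event. The idea of conditioning on a few coordinates under an entropy budget is borrowed from the pinning lemmas of \citet{Mon08} and \citet{RT12}; see also \citet{Eld20}. What is particular to bands is that, when the procedure stops, the conditional means of the curves are separated by at least one conditional standard deviation at \emph{every} point.

\subsection{Implications for applications}

The deepest sample curve is used as an estimator of location, for instance in the functional boxplot of \citet{SG11}. With $J\geq3$ this estimator can be inconsistent, even for equicorrelated Gaussian data on a finite grid.

\begin{corollary}\label{corSample}
Let $J\geq3$, $K>0$ and $\epsilon\in(0,1)$. There is a non-singular centred Gaussian vector, with equal variances and equal positive correlations, for which the following holds almost surely for all large sample sizes. Every maximiser of the sample band depth, whether over the whole space or over the sample, lies more than $K$ standard deviations from the mean in more than a fraction $1-\epsilon$ of the coordinates.
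\end{corollary}

All depths in these examples are very small, and we make no claim about the effect at moderate sample sizes. Indeed, Theorem \ref{thmExponent} shows that, for fixed $J$, the ratio of the maximal depth to the depth of the mean can diverge only if both tend to zero.

Arguments that use maximality only to pass from $D_J(0,P)=0$ to $D_J(\cdot,P)\equiv0$, as in the proof of Theorem 2.2 of \citet{CC14b}, are repaired for Gaussian processes by Theorem \ref{thmExponent}.

\section{A comparative study of envelope-based depths}\label{Scompare}

\subsection{Related constructions}

\subsubsection{The half region depth.}
This depth, due to \citet{LPR11}, is
\[
D_{HR}(x,P):=\min\{\PP(X\leq x),\PP(X\geq x)\},
\]
where the inequalities are required to hold throughout $\mathcal{V}$.

\subsubsection{The recentred band depth.}
At each point, an ordinary band is centred at the midrange of the curves. Keeping its width and centring it at their average $\bar X_j=j^{-1}\sum_{i\leq j}X_i$ gives
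\[
B_j^*(x,P):=\PP\Bigl(|x(v)-\bar X_j(v)|\leq\tfrac12\bigl[\max_{i\leq j}X_i(v)-\min_{i\leq j}X_i(v)\bigr]\ \ \forall v\in\mathcal{V}\Bigr).
\]
We put $D_J^*:=(J-1)^{-1}\sum_{j=2}^JB_j^*$. The midrange of two numbers is their average, so $D_2^*=D_2$.

\subsection{Adherence to Property P-2G}

The following statements are elementary. Their maximality part rests on fact (i), a familiar tool in the study of depth \citep[see, recently,][]{MN26}.

\begin{proposition}\label{propCompare}
\emph{(a)} For every $P\in\mathcal{G}$ and $J\geq2$, the depths $D_J^*$ and $D_{HR}$ are maximal at $0$, and $D_J^*$ is non-increasing along rays from $0$. In particular, $\kappa_2=1$.

\emph{(b)} For every stationary $P\in\mathcal{G}$ and $J\geq3$, the depths $D_J$ and $D_J^*$ are non-constant.

\emph{(c)} For some stationary $P\in\mathcal{G}$, the depths $D_2$ and $D_{HR}$ vanish identically.
\end{proposition}

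\begin{table}[ht]
\caption{The two requirements of Property P-2G.}\label{tableprop}
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & maximal at the mean & non-constant & P-2G\\
\hline
$D_2$ & \tickYes & \tickNo & \tickNo\\
$D_J$, $J\geq3$ & \tickNo & \tickYes & \tickNo\\
$D_{HR}$ & \tickYes & \tickNo & \tickNo\\
$D_J^*$, $J\geq3$ & \tickYes & \tickYes & \tickYes\\
\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tableprop} combines this with Theorem \ref{thmFail}. No choice of $J$ makes the band depth satisfy P-2G, whereas the recentred version satisfies it for all $J\geq3$. The negative verdict of \citet{NRB16} on the half region depth stands, although the cause is degeneracy and never the existence of a deeper curve. The modified band depth averages pointwise depths and is unaffected by our examples \citep[Theorem 2.3]{CC14b}.

\section{Proofs}\label{Sproofs}

The proof of Theorem \ref{thmFail} uses two lemmas. The second is a version of the classical fact that a normalised Gaussian sample fills a ball \citep[see][]{Goo88}.

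\begin{lemma}\label{lemBall}
Let $y,z\in\RR^J$.

\emph{(a)} If $|y|<\min\{|z^+|,|z^-|\}$, then $z+y$ has a positive and a negative coordinate.

\emph{(b)} If $|z^+|<1$, there is a unit vector $e$ such that all coordinates of $z+e$ are negative. If $|z^-|<1$, there is one such that they are all positive.
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lemBall}]
For (a), $|(z+y)^\pm|\geq|z^\pm|-|y|>0$. For (b), take $e=-z^+-t\one$ with $t>0$ chosen so that $|e|=1$. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lemFill}
Let $\bY_T(v):=\bY(Tv)/\sqrt{2\log T}$, and let $S_T\subset\mathcal{V}$ be deterministic closed sets with $\lambda(S_T)\geq\epsilon>0$. As $T\to\infty$, in probability, $\max_{\mathcal{V}}|\bY_T|\to1$ and $\min_{S_T}|\bY_T-e|\to0$ for every unit vector $e\in\RR^J$.
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lemFill}]
The process $\langle e,\bY\rangle$ has the law of $Y$. The Borell--TIS inequality on each of $\lceil T\rceil$ unit intervals, with a union bound, gives $\max_{\mathcal{V}}\langle e,\bY_T\rangle\leq1+o_{\PP}(1)$. Applying this to arbitrarily fine finite nets of the sphere gives $\max_{\mathcal{V}}|\bY_T|\leq1+o_{\PP}(1)$.

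Given $\delta\in(0,1)$, choose $\ell>0$ such that the covariance of $Y$ is at most $\delta$ at all lags of at least $\ell$. A maximal $\ell/T$-separated subset of $S_T$ has at least $\epsilon T/(2\ell)$ points. By Slepian's lemma, the maximum of $Y(Tv)$ over these points is stochastically at least the maximum of equally many variables $\sqrt\delta\,\zeta_0+\sqrt{1-\delta}\,\zeta_i$, where $\zeta_0,\zeta_1,\ldots$ are independent standard normal. As $\delta$ is arbitrary, $\max_{S_T}\langle e,\bY_T\rangle\geq1-o_{\PP}(1)$. Both claims follow, because $|y-e|^2=|y|^2-2\langle e,y\rangle+1$.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmFail}]
We have $\bX(v)=s\bxi+\bY_T(v)$.

\emph{The level $c_J$.} Let $U$ be the open set of $z\in\RR^J$ with $|(z-c_J\one)^+|>1$ and $|(z-c_J\one)^-|>1$. Given $\bxi$ with $s\bxi\in U$, Lemmas \ref{lemBall}(a) and \ref{lemFill} show that the band contains $c_J$ with conditional probability tending to one. Hence
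\[
\liminf_{T\to\infty}B_J(c_J,P_{s,T})\geq\PP(s\bxi\in U).
\]
The vector $y=(1,-(J-1)^{-1/2},\ldots,-(J-1)^{-1/2})$ has $|y^+|=|y^-|=1$ and average coordinate $-c_J$. Thus $ty+c_J\one\in U$ for all $t>1$, and
\[
\inf_{z\in U}|z|^2\leq|y+c_J\one|^2=2-Jc_J^2=2/\beta_J .
\]
By (iii), $\PP(s\bxi\in U)\geq\exp\{-(1/\beta_J+o(1))/s^2\}$ as $s\to0$.

\emph{Curves near the mean.} Fix $s$ so small that $a:=2Ks<J^{-1/2}$. For large $T$ we have $K\sigma\leq a$. Let $x_T$ be any curves satisfying \eqref{eqNear}, and put $S_T=\{v:|x_T(v)|\leq a\}$. Condition on $\bxi$. If $|(s\bxi+a\one)^+|<1$, then by Lemmas \ref{lemBall}(b) and \ref{lemFill}, with probability tending to one there is $v\in S_T$ with $X_i(v)<-a\leq x_T(v)$ for all $i$. The band then misses $x_T$. The same conclusion holds if $|(s\bxi-a\one)^-|<1$. In the remaining case, $|(s\bxi)^\pm|\geq1-a\sqrt J$. Since the curves $x_T$ were arbitrary,
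\[
\limsup_{T\to\infty}\ \sup_{x\text{ satisfying }\eqref{eqNear}}B_J(x,P_{s,T})\leq\PP\bigl(|s\bxi|^2\geq2(1-a\sqrt J)^2\bigr).
\]
By (iii), the right side is $\exp\{-(1+o(1))/s^2\}$ as $s\to0$.

\emph{Conclusion.} Choose $\beta/\beta_J<b'<b<1$. By \eqref{eqBD}, for small $s$ and then large $T$, every $x$ satisfying \eqref{eqNear} has $D_J(x)\leq e^{-b/s^2}$, whilst $D_J(c_J)^\beta\geq e^{-b'/s^2}$. It remains to take $s$ so small that $e^{-(b-b')/s^2}\leq\epsilon$.
\end{proof}

\begin{proof}[\scshape Proof of Corollary \ref{corSample}]
Take $X(v)=s\xi+Y_v/\sqrt{2\log T}$ for $v=1,\ldots,T$, with independent standard normal $\xi,Y_1,\ldots,Y_T$, and let $\lambda$ be normalised counting measure. Lemma \ref{lemFill} holds here by the asymptotics of maxima of independent normal variables. So Theorem \ref{thmFail} holds with the same proof. Fix $s$ and $T$ as provided by that theorem with $\beta=1$.

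For any law $Q$ on $\RR^T$, inclusion--exclusion gives
\[
B_j(x,Q)=\sum_{S\cap S'=\emptyset}(-1)^{\#S+\#S'}\,Q\{y:y>x\text{ on }S,\ y<x\text{ on }S'\}^{j},
\]
where $S,S'\subset\{1,\ldots,T\}$. The Glivenko--Cantelli theorem for boxes therefore yields $\sup_x|D_J(x,P_n)-D_J(x,P)|\to0$ almost surely, where $P_n$ is the empirical measure. The usual sample version, which uses only tuples of distinct indices, differs from $D_J(x,P_n)$ by $O(1/n)$ uniformly in $x$. Finally, $D_J(\cdot,P)$ is continuous and the sample sequence is almost surely dense, so some observation has population depth greater than $\epsilon D_J(c_J,P)$. Hence, for large $n$, no maximiser satisfies \eqref{eqNear}.
\end{proof}

We prove Theorem \ref{thmLambda} next, as it is used for Theorem \ref{thmExponent}.

\begin{proof}[\scshape Proof of Theorem \ref{thmLambda}]
\emph{Lower bound.} If $y\in\RR^J$ has sum zero and largest coordinate $m$, then $m\one-y$ has non-negative coordinates with sum $Jm$. Thus $|y|\leq|m\one-y|\leq Jm$. Applying this also to $-y$,
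\[
J\min_iy_i\leq-|y|,\qquad J\max_iy_i\geq|y| .
\]
Let $\bh\in H_P^J$ have sum zero. If $|X_i(v)-Jh_i(v)|\leq|\bh(v)|$ for all $i$ and $v$, the band therefore contains $0$. By independence and (ii),
\[
B_J(0)\geq\exp\bigl\{-\tfrac12J^2\|\bh\|_P^2-J\psi(|\bh|)\bigr\}.
\]
As $J\leq J^2/2$, the first inequality of the theorem follows.

\medskip
\emph{Upper bound: setting.} Let $B_J(x)=e^{-k}>0$. We must show that $\Lambda_J(P)\leq5J^32^Jk$. Fix a finite set $F\subset\mathcal{V}$, and for $w\in[0,\infty)^F$ put
\[
\psi_F(w):=-\log\PP(|X(v)|\leq w(v)\ \forall v\in F).
\]
This function is non-increasing in each coordinate and lower semicontinuous, and it is convex by (i). We first find $\bh\in H_P^J$ with sum zero such that
\begin{equation}\label{eqFinite}
\|\bh\|_P^2+\psi_F(|\bh|)\leq5J^32^Jk .
\end{equation}

Let $G=(G_1,\ldots,G_q)$ be an orthonormal basis of the span of $\{X(v):v\in F\}$, and write $X(v)=\langle G,a_v\rangle$ for $v\in F$. For $b\in\RR^q$, the function
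\begin{equation}\label{eqRep}
v\mapsto\EE[X(v)\langle G,b\rangle]
\end{equation}
belongs to $H_P$, has norm $|b|$, and equals $\langle b,a_v\rangle$ on $F$. On $F$ we have $\bX(v)=\Gamma a_v$, where $\Gamma$ is a $J\times q$ matrix of independent standard normal variables. Define
\[
O(c):=\{y\in\RR^J:\min_iy_i>c\ \text{ or }\ \max_iy_i<c\},\qquad A:=\{\bX(v)\notin O(x(v))\ \forall v\in F\}.
\]
Then $\PP(A)\geq e^{-k}$. Put $\QQ:=\PP(\,\cdot\mid A)$.

\medskip
\emph{Step 1: revealing the curves.} We choose points $v_1,v_2,\ldots$ of $F$ one at a time, each as a function of the values of $\bX$ at the earlier ones. Suppose that $t\geq0$ points have been chosen. Let $\PP_t$ denote conditional probability given $\bX(v_1),\ldots,\bX(v_t)$, and let $\Pi_t$ be the orthogonal projection onto the span of $a_{v_1},\ldots,a_{v_t}$. Orthogonal components of a standard Gaussian vector are independent. Hence, by induction on $t$, under $\PP_t$ the matrix $\Gamma\Pi_t$ is fixed, and $\Gamma(I-\Pi_t)$ is distributed as a standard Gaussian matrix multiplied by $I-\Pi_t$. In particular, under $\PP_t$,
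\[
\bX(v)\sim\mathcal{N}\bigl(\bmu_t(v),\tau_t(v)^2I_J\bigr),\qquad\bmu_t(v):=\Gamma\Pi_ta_v,\quad\tau_t(v):=|(I-\Pi_t)a_v| .
\]
Let $p_t:=\PP_t(A)$. If $p_t=0$, which has $\QQ$-probability zero, we stop. Otherwise $\QQ_t:=\PP_t(\,\cdot\mid A)$ is the corresponding conditional probability under $\QQ$. Let $\Delta_t(v)$ be the relative entropy of the law of $\bX(v)$ under $\QQ_t$ with respect to its law under $\PP_t$. If $\Delta_t(v)>2^{-J}$ for some $v\in F$, let $v_{t+1}$ be the smallest such point. If there is none, we stop.

Let $N$ be the number of points chosen. Since $\tau_t(v)=0$ implies $\Delta_t(v)=0$, the rank of $\Pi_t$ increases at each step, and $N\leq q$.

On $\{t<N\}$, the law of $\bX(v_{t+1})$ under $\QQ_t$ has density $p_{t+1}/p_t$ with respect to its law under $\PP_t$. So $\Delta_t(v_{t+1})=\EE_{\QQ_t}\log(p_{t+1}/p_t)$. The variables $\log p_{t\wedge N}$ are $\QQ$-integrable, because $p_{t\wedge N}\leq 1$ and $\EE_{\QQ}[1/p_{t\wedge N}]\leq1/p_0$. Summing over $t$ gives
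\begin{equation}\label{eqBudget}
2^{-J}\,\EE_{\QQ}N\leq\EE_{\QQ}\sum_{t<N}\Delta_t(v_{t+1})=\EE_{\QQ}\log\frac{p_N}{p_0}\leq k .
\end{equation}

The vectors $f_t=(I-\Pi_t)a_{v_{t+1}}/\tau_t(v_{t+1})$, $t<N$, form an orthonormal basis of the range of $\Pi_N$. Moreover $\Gamma f_t=[\bX(v_{t+1})-\bmu_t(v_{t+1})]/\tau_t(v_{t+1})$ is standard Gaussian under $\PP_t$. By \eqref{eqMoment}, $\EE_{\QQ_t}|\Gamma f_t|^2\leq4\Delta_t(v_{t+1})+2J\log2$. With \eqref{eqBudget}, this gives
\begin{equation}\label{eqEnergy}
\EE_{\QQ}\|\Gamma\Pi_N\|_{\HS}^2=\EE_{\QQ}\sum_{t<N}|\Gamma f_t|^2\leq4k+(2\log2)J2^Jk\leq2J2^Jk .
\end{equation}

\medskip
\emph{Step 2: the conditional means are separated.} Let $C$ be the orthogonal projection of $\RR^J$ onto $\one^\perp$. Put $\bR(v):=C\bX(v)$ and $\br(v):=C\bmu_N(v)$. We claim that, $\QQ$-almost surely,
\begin{equation}\label{eqSep}
\EE_{\QQ_N}|\bR(v)|\leq2\sqrt J\,|\br(v)|\qquad\text{for all }v\in F .
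\end{equation}
Fix $v$ and write $\tau=\tau_N(v)$. If $\tau=0$, then $\bR(v)=\br(v)$ and the claim is clear. Suppose that $\tau>0$. The event $\{\bX(v)\in O(x(v))\}$ is $\QQ_N$-null, so (iv) and the stopping rule give
\[
\PP_N\bigl(\bX(v)\in O(x(v))\bigr)\leq\Delta_N(v)\leq2^{-J}.
\]
The left side equals $\PP(Z+b\in O(c))$, where $Z$ is standard Gaussian in $\RR^J$, and $b=\br(v)/\tau$ and $c=[x(v)-\langle\bmu_N(v),\one\rangle/J]/\tau$ are held fixed. The set $O(c)$ is invariant under permutations of the coordinates. Hence $\EE[Z\mid Z\in O(c)]$ is a multiple of $\one$, and is orthogonal to $b$. By Jensen's inequality, with $\Phi$ the standard normal distribution function,
\[
\PP(Z+b\in O(c))=e^{-|b|^2/2}\,\EE\bigl[e^{\langle b,Z\rangle};Z\in O(c)\bigr]\geq e^{-|b|^2/2}\bigl[\Phi(c)^J+\Phi(-c)^J\bigr]\geq2^{1-J}e^{-|b|^2/2}.
\]
Comparing the two bounds yields $|\br(v)|^2\geq(2\log2)\tau^2$. Now apply \eqref{eqMoment} to $[\bX(v)-\bmu_N(v)]/\tau$. Since $4\cdot2^{-J}\leq2\log2$,
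\[
\EE_{\QQ_N}|\bR(v)|\leq|\br(v)|+\tau\bigl(4\cdot2^{-J}+2J\log2\bigr)^{1/2}\leq\bigl(1+\sqrt{J+1}\bigr)|\br(v)| .
\]
This proves \eqref{eqSep}, because $1+\sqrt{J+1}\leq2\sqrt J$ for $J\geq2$.

\medskip
\emph{Step 3: the fluctuations fit in the gap.} Under $\PP$, the average $\bar X_J$ is independent of $\bR=(\bR(v))_{v\in F}$ and is distributed as $X/\sqrt J$. Given $\bR$, the event $A$ confines each $\bar X_J(v)$ to a fixed interval of length $\max_iR_i(v)-\min_iR_i(v)\leq\sqrt2\,|\bR(v)|$. By (i), centring these intervals at zero cannot decrease the probability. Thus
\[
\PP(A\mid\bR)\leq\exp\bigl\{-\psi_F\bigl(\sqrt{J/2}\,|\bR|\bigr)\bigr\},
\]
and consequently
\[
\EE_{\QQ}\,\psi_F\bigl(\sqrt{J/2}\,|\bR|\bigr)\leq\log\EE_{\QQ}\frac{1}{\PP(A\mid\bR)}\leq\log\frac{1}{\PP(A)}\leq k .
\]
By \eqref{eqSep}, the monotonicity of $\psi_F$ and Jensen's inequality under $\QQ_N$,
\begin{equation}\label{eqSmall}
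\EE_{\QQ}\,\psi_F\bigl(\sqrt2\,J|\br|\bigr)\leq\EE_{\QQ}\,\psi_F\bigl(\sqrt{J/2}\;\EE_{\QQ_N}|\bR|\bigr)\leq k .
\end{equation}
Let $\bh\in H_P^J$ be obtained through \eqref{eqRep} from the rows of the matrix $\sqrt2\,J\,C\Gamma\Pi_N$. Its components sum to zero, it equals $\sqrt2\,J\br$ on $F$, and $\|\bh\|_P^2\leq2J^2\|\Gamma\Pi_N\|_{\HS}^2$. By \eqref{eqEnergy} and \eqref{eqSmall}, the $\QQ$-expectation of the left side of \eqref{eqFinite} is at most $(4J^32^J+1)k$. Some realisation of $\bh$ therefore satisfies \eqref{eqFinite}.

\medskip
\emph{Step 4: passage to the whole domain.} Let $F_1\subset F_2\subset\cdots$ be finite sets with dense union, and let $\bh_n$ satisfy \eqref{eqFinite} for $F_n$. A subsequence converges weakly in $H_P^J$, hence pointwise, to some $\bh$ with sum zero. For $m\leq n$ we have $\psi_{F_m}(|\bh_n|)\leq\psi_{F_n}(|\bh_n|)$. Lower semicontinuity of both terms shows that $\bh$ satisfies \eqref{eqFinite} for every $F_m$. Since $X$ and $\bh$ are continuous, $\psi_{F_m}(|\bh|)$ increases to $\psi(|\bh|)$. Hence $\Lambda_J(P)\leq5J^32^Jk$.
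\end{proof}

The lower bound in Theorem \ref{thmExponent} relies on the following lemma. Let $E:=\one^\perp\subset\RR^J$.

\begin{lemma}\label{lemLinear}
Let $M:E\to\RR^J$ be linear, with
\begin{equation}\label{eqForce}
|(Mu)^+|\geq|u|\qquad\text{for all }u\in E .
\end{equation}
Then there are a unit vector $p$ with strictly positive coordinates and a linear map $L:\RR^J\to E$ such that $MLy=y-\langle y,p\rangle p$ for all $y$, and $\|L\|_{\HS}^2\leq1-1/J$. Moreover, $\|M\|_{\HS}^2\geq J(J-1)$.
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lemLinear}]
The map $M$ is injective, so its range is a hyperplane $p^\perp$ with $|p|=1$. By \eqref{eqForce}, every non-zero vector in $p^\perp$ has a positive coordinate. Let $e_1,\ldots,e_J$ be the standard basis. If $p_i=0$ then $-e_i\in p^\perp$, and if $p_i>0>p_j$ then $p_je_i-p_ie_j\in p^\perp$. Both are impossible, so we may take all $p_i>0$.

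Define $Ly:=M^{-1}(y-\langle y,p\rangle p)$. Applying \eqref{eqForce} to $u=-Le_i$ gives
\[
|Le_i|^2\leq|(p_ip-e_i)^+|^2=p_i^2(1-p_i^2).
\]
Summing over $i$, we get $\|L\|_{\HS}^2\leq1-\sum_ip_i^4\leq1-1/J$. Finally, $LM$ is the identity on $E$, so $J-1=\operatorname{tr}(LM)\leq\|L\|_{\HS}\|M\|_{\HS}$.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thmExponent}]
\emph{Upper bound.} Let $\kappa=3J^52^J$. Theorem \ref{thmLambda} gives $B_j(0)\geq B_j(x)^\kappa$ for $2\leq j\leq J$. Averaging over $j$ and using the convexity of $t\mapsto t^\kappa$ gives $D_J(0)\geq D_J(x)^\kappa$.

\medskip
\emph{Lower bound: reduction to countable index sets.} By \eqref{eqBD},
\begin{equation}\label{eqTransfer}
B_J(0)\geq\bigl(B_J(x)/(J-1)\bigr)^{\kappa_J}
\end{equation}
for all $P\in\mathcal{G}$ and $x\in\mathcal{C}$. Let $\phi_1,\ldots,\phi_d\in\mathcal{C}$ be non-negative and non-zero, with disjoint supports. The map $y\mapsto\sum_iy_i\phi_i$ sends centred Gaussian laws on $\RR^d$ into $\mathcal{G}$ and preserves $B_J$. So \eqref{eqTransfer} holds for centred Gaussian vectors. By monotone convergence, it holds for centred Gaussian processes on any countable set, with $x$ an arbitrary function on that set.

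\medskip
\emph{The process.} Fix $s>0$ and an integer $n\geq0$. Let $G$ be standard Gaussian in $E$, and let $Y_2,Y_3,\ldots$ and $W_1,\ldots,W_n$ be standard normal, all independent. Let $\mathcal{S}$ be a countable dense subset of the unit sphere of $E$, and let $\mathcal{B}$ be a countable dense subset of the closed ball of radius $2$ in $E$. The process has coordinates of two kinds:
\begin{align*}
X(1,u,m)&=s\langle G,u\rangle+Y_m/\sqrt{2\log m}, && u\in\mathcal{S},\ m\geq2,\\
X(2,w,l)&=s\langle G,w\rangle+W_l, && w\in\mathcal{B},\ 1\leq l\leq n .
\end{align*}
The $J$ independent copies $G_1,\ldots,G_J$ of $G$ define a linear map $M:E\to\RR^J$ by $(Mu)_i=s\langle G_i,u\rangle$. The map $M/s$ is standard Gaussian for the Hilbert--Schmidt norm, and
\[
\bX(1,u,m)=Mu+\bY_m/\sqrt{2\log m},\qquad\bX(2,w,l)=Mw+\bW_l .
\]

\medskip
\emph{The depth of the mean.} If an open ball $U\subset\RR^J$ meets the unit sphere, then $\inf_{z\in U}|z|<1$. By (iii), $\PP(\bY_m/\sqrt{2\log m}\in U)\geq1/m$ for large $m$. By the second Borel--Cantelli lemma, applied to a countable base of balls, almost surely every unit vector is a cluster point of $\bY_m/\sqrt{2\log m}$.

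Suppose that this holds and that the band contains $0$. Lemma \ref{lemBall}(b), applied to the coordinates of the first kind, gives $|(Mu)^+|\geq1$ for all $u\in\mathcal{S}$. By continuity and homogeneity, \eqref{eqForce} holds. Let $p$ and $L$, which depend only on $M$, be as in Lemma \ref{lemLinear}.

If $|L\bW_l|\leq2$ for some $l$, then $w=-L\bW_l$ lies in the closure of $\mathcal{B}$, and
\[
Mw+\bW_l=\langle\bW_l,p\rangle\,p .
\]
Almost surely, all coordinates of this vector are non-zero and of the same sign. The same is then true at nearby points of $\mathcal{B}$, so the band misses $0$, a contradiction. Hence $|L\bW_l|>2$ for every $l$. Given $M$, these $n$ events are independent, and by Markov's inequality each has probability at most $\|L\|_{\HS}^2/4\leq1/4$. Therefore
\begin{equation}\label{eqZero}
B_J(0)\leq4^{-n}\,\PP\bigl(\|M\|_{\HS}^2\geq J(J-1)\bigr).
\end{equation}

\medskip
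\emph{A deeper curve.} For $u\in\mathcal{S}$, the intermediate value theorem gives $t(u)\in\RR$ with $|(u-t(u)\one)^+|=|(u-t(u)\one)^-|$. Since $u\perp\one$, the common value is $|u-t(u)\one|/\sqrt2\geq1/\sqrt2$. Fix $\delta\in(0,1/10]$, put $\rho=\sqrt2(1+3\delta)$, and define
\[
x(1,u,m):=\rho\,t(u),\qquad x(2,w,l):=0 .
\]
Let $\iota:E\to\RR^J$ be the inclusion, and consider the three independent events
\[
\bigl\{\|M-\rho\iota\|_{\HS}<\delta\bigr\},\qquad
\Bigl\{\sup_{m\geq2}\frac{|\bY_m|}{\sqrt{2\log m}}\leq1+\delta\Bigr\},\qquad
\bigl\{\min(|\bW_l^+|,|\bW_l^-|)>4\ \ \forall l\leq n\bigr\}.
\]
The second has a positive probability $\pi_\delta$, which does not depend on $s$ or $n$. Indeed, the probabilities $\PP(|\bY_m|>(1+\delta)\sqrt{2\log m})$ are less than one and, by (iii), summable.

Suppose that all three events occur. The vector $\bX(1,u,m)-x(1,u,m)\one$ is within distance $1+2\delta$ of $\rho(u-t(u)\one)$, whose positive and negative parts have norm at least $1+3\delta$. Also $|Mw|\leq2(\rho+\delta)<4$ for $w\in\mathcal{B}$. By Lemma \ref{lemBall}(a), the band contains $x$ at the coordinates of both kinds. With $Z$ standard Gaussian in $\RR^J$ and $\eta:=\PP(\min(|Z^+|,|Z^-|)\leq4)<1$, we obtain
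\begin{equation}\label{eqCurve}
B_J(x)\geq\pi_\delta\,(1-\eta)^n\,\PP\bigl(\|M-\rho\iota\|_{\HS}<\delta\bigr).
\end{equation}

\medskip
\emph{The bound $J/2$.} Take $n=0$, insert \eqref{eqZero} and \eqref{eqCurve} into \eqref{eqTransfer}, and let $s\to0$. Since $\|\rho\iota\|_{\HS}^2=\rho^2(J-1)$, fact (iii) gives $J(J-1)\leq\kappa_J\rho^2(J-1)$. Letting $\delta\to0$ yields $\kappa_J\geq J/2$.

\medskip
\emph{The exponential bound.} Now fix $s=1$ and $\delta=1/10$, and let $n\to\infty$. The same three inequalities give $(1-\eta)^{\kappa_J}\leq1/4$. For $\theta>0$, Markov's inequality gives
\[
\eta\leq2e^{16\theta}\,\EE e^{-\theta|Z^+|^2}=2e^{16\theta}\Bigl(\frac12+\frac{1}{2\sqrt{1+2\theta}}\Bigr)^J\leq2^{1-J}\exp\Bigl\{16\theta+\frac{J}{\sqrt{2\theta}}\Bigr\}.
\]
The choice $\theta=J^{2/3}/8$ yields $\eta\leq\eta_0:=2^{1-J}e^{4J^{2/3}}$. If $\eta_0\leq1/2$, then $1-\eta\geq1-\eta_0\geq4^{-\eta_0}$, and so $\kappa_J\geq1/\eta_0$. If $\eta_0>1/2$, then $\kappa_J\geq1>1/(2\eta_0)$. In both cases $\kappa_J\geq2^{J-2}e^{-4J^{2/3}}$.
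\end{proof}

\begin{proof}[\scshape Proof of Proposition \ref{propCompare}]
(a) Condition on the residuals $X_i-\bar X_j$, $i\leq j$, which are independent of the centred Gaussian process $\bar X_j$. They determine the closed, convex and symmetric set
\[
\mathcal{K}=\bigl\{y\in\mathcal{C}:|y|\leq\tfrac12(\max_{i\leq j}X_i-\min_{i\leq j}X_i)\bigr\}.
\]
The event defining $B_j^*(x)$ is $\{\bar X_j\in\mathcal{K}+x\}$, so (i) gives the claims on $D_J^*$. The event defining $B_j(x)$ places $\bar X_j$ in another translate of $\mathcal{K}$, determined by $x$ and the residuals. Hence we also have $B_j(x)\leq B_j^*(0)$. For the half region depth, symmetry and (i) give
\[
D_{HR}(x)\leq\{\PP(X\leq x)\,\PP(X\leq-x)\}^{1/2}\leq\PP(X\leq0)=D_{HR}(0).
\]

(b) Both depths tend to zero along constant curves tending to infinity. Since $B_3^*(0)\geq B_3(0)$, it suffices to show that $B_3(0)>0$. This is trivial if $X=0$. Otherwise, the theorems of Krein and Bochner represent the covariance by a non-zero symmetric spectral measure $\nu$ on $\RR$. Choose an interval $I$ of length one with $\nu(I)>0$, and put $g(v)=\int_Ie^{\mathrm{i}\omega v}\nu(d\omega)$. The real and imaginary parts $g_1,g_2$ of $g$ belong to $H_P$, and $|g|\geq\nu(I)\cos(1/2)>0$ on $\mathcal{V}$. For large $t$, the triple $\bh=t(g_1,g_2,-g_1-g_2)$ therefore has $\psi(|\bh|)<\infty$. So $\Lambda_3(P)<\infty$, and Theorem \ref{thmLambda} applies.

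(c) Let $X(v)=\zeta_1\cos2\pi v+\zeta_2\sin2\pi v$, with independent standard normal $\zeta_1,\zeta_2$. Almost surely $X_1-X_2$ changes sign. As in Proposition 2 of \citet{KZ15}, $\PP(X\leq x)\PP(X\geq x)\leq\PP(X_1\leq X_2)=0$, so $D_{HR}\equiv0$. If the band of $X_1$ and $X_2$ contains $0$, then $X_1+X_2$ vanishes at the first zero of $X_1-X_2$. These two processes are independent and $X_1+X_2$ has variance $2$ at every point, so this has probability zero. Thus $D_2(0)=0$, and $D_2\equiv0$ by (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adler and Taylor(2007)]{AT07}
Adler, R.~J. and Taylor, J.~E. (2007). \emph{Random Fields and Geometry}. Springer, New York.

\bibitem[Anderson(1955)]{And55}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{6} 170--176.

\bibitem[Bogachev(1998)]{Bog98}
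Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society, Providence.

\bibitem[Chakraborty and Chaudhuri(2014a)]{CC14a}
Chakraborty, A. and Chaudhuri, P. (2014a). On data depth in infinite dimensional spaces. \emph{Ann. Inst. Statist. Math.} \textbf{66} 303--324. arXiv:1402.2775.

\bibitem[Chakraborty and Chaudhuri(2014b)]{CC14b}
Chakraborty, A. and Chaudhuri, P. (2014b). The deepest point for distributions in infinite dimensional spaces. \emph{Stat. Methodol.} \textbf{20} 27--39. arXiv:1402.2786.

\bibitem[Eldan(2020)]{Eld20}
Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} \textbf{176} 737--755.

\bibitem[Gijbels and Nagy(2017)]{GN17}
Gijbels, I. and Nagy, S. (2017). On a general definition of depth for functional data. \emph{Statist. Sci.} \textbf{32} 630--639.

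\bibitem[Goodman(1988)]{Goo88}
Goodman, V. (1988). Characteristics of normal samples. \emph{Ann. Probab.} \textbf{16} 1281--1290.

\bibitem[Kuelbs et~al.(1994)]{KLL94}
Kuelbs, J., Li, W.~V. and Linde, W. (1994). The Gaussian measure of shifted balls. \emph{Probab. Theory Related Fields} \textbf{98} 143--162.

\bibitem[Kuelbs and Zinn(2015)]{KZ15}
Kuelbs, J. and Zinn, J. (2015). Half-region depth for stochastic processes. \emph{J. Multivariate Anal.} \textbf{142} 86--105. arXiv:1401.5817.

\bibitem[Liu(1990)]{Liu90}
Liu, R.~Y. (1990). On a notion of data depth based on random simplices. \emph{Ann. Statist.} \textbf{18} 405--414.

\bibitem[L\'opez-Pintado and Romo(2009)]{LPR09}
L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.} \textbf{104} 718--734.

\bibitem[L\'opez-Pintado and Romo(2011)]{LPR11}
L\'opez-Pintado, S. and Romo, J. (2011). A half-region depth for functional data. \emph{Comput. Statist. Data Anal.} \textbf{55} 1679--1695.

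\bibitem[Molchanov and Nagy(2026)]{MN26}
Molchanov, I. and Nagy, S. (2026). Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

\bibitem[Montanari(2008)]{Mon08}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} \textbf{19} 385--403.

\bibitem[Nieto-Reyes and Battey(2016)]{NRB16}
Nieto-Reyes, A. and Battey, H. (2016). A topologically valid definition of depth for functional data. \emph{Statist. Sci.} \textbf{31} 61--79. arXiv:1410.5686.

\bibitem[Raghavendra and Tan(2012)]{RT12}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms} 373--387.

\bibitem[Sun and Genton(2011)]{SG11}
Sun, Y. and Genton, M.~G. (2011). Functional boxplots. \emph{J. Comput. Graph. Statist.} \textbf{20} 316--334.

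\bibitem[Zuo and Serfling(2000)]{ZS00}
Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} \textbf{28} 461--482.

\end{thebibliography}

\end{document}
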